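# Consistency of Particle Approximations of Model Selection Criteria for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nested hidden Markov models (HMMs), BIC and the evidence are known to be consistent, and AIC is known not to be. On general state spaces these criteria have to be approximated, usually with particle filters. Under strong mixing, we give a necessary and sufficient condition for consistency of the approximated criteria. With $n$ observations and $N$ particles for each model, BIC is weakly consistent if and only if $N\gg n/\log^2 n$. For strong consistency we find a sharp threshold of order $n/\log n$. If each model instead receives one particle fewer than its predecessor, then AIC and BIC are both strongly consistent for every sufficiently large fixed $N$. This consistency is lost when $N$ reaches order $n^{1/3}$. For the evidence, polynomially many parameter draws lower the weak threshold only to $n/\log^3 n$.

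## 1 Introduction

Yonekura, Beskos and Singh (2021) proved that, for nested HMMs on general state spaces, BIC (Schwarz, 1978) and the evidence are strongly consistent, while AIC (Akaike, 1974) is not. Fuh and Pang (2026) extend the result for BIC to a wider class of models and obtain its error rates. Both works follow the line of Nishii (1988) and Sin and White (1996), and both concern the exact likelihood.

That likelihood is seldom available. In their numerical study, Yonekura et al. replace it by the output of a particle filter, with 200 particles for each model and up to $10^4$ observations. Their Table 1 shows that reruns of the algorithm on a single data set select different models. We ask whether the criterion that is actually computed is consistent, and how many particles it needs.

The closest result we know is the central limit theorem of Bérard, Del Moral and Doucet (2014), conjectured by Pitt et al. (2012). When $N$ is proportional to $n$, the error of the particle log-likelihood is asymptotically Gaussian, with mean $-\sigma^2n/(2N)$ and variance $\sigma^2n/N$. Bérard et al. mention bias correction of log-Bayes factors as a possible application. Whiteley and Lee (2014) study the growth of the second moment of the likelihood estimate for fixed $N$, and Maddison et al. (2017) use its expected logarithm as a variational objective. Tadić and Doucet (2018) bound the error of the particle recursive maximum likelihood estimator (MLE).

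These works do not treat consistency of model selection. In the regime of Bérard et al., the Monte Carlo error is bounded in probability, so it cannot compete with a penalty of order $\log n$. The question concerns $N=o(n)$, where both bias and noise diverge, and it requires comparing them at two different data-dependent parameter values. We obtain the following answers.

(i) For arbitrary penalties and particle numbers, we characterise when the probability of overfitting vanishes (Theorem 2). The bias of the filter acts as an additional penalty, and the total penalty must dominate the noise.

(ii) With a common $N$, BIC is weakly consistent exactly when $N\log^2n/n\to\infty$. In particular, it is inconsistent for every fixed $N$. If $1\ll N\ll n/\log^2 n$, it chooses uniformly among the models that contain the truth (Corollary 1). For strong consistency we find the critical constant at the scale $n/\log n$ (Theorem 4).

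(iii) With $N-k$ particles for the $k$-th model, AIC and BIC are strongly consistent for every large fixed $N$ (Theorem 3). For growing $N$, BIC is weakly consistent when $N\ll n^{1/3}$ and when $N\gg n/\log^2n$, and inconsistent in between (Corollary 2).

(iv) Suppose the evidence is estimated from $M$ parameter draws with $N$ particles each. For polynomial budgets, it is weakly consistent exactly when $N(1+\log M)\log^2n/n\to\infty$ (Theorem 5).

Section 2 defines the particle criteria. Section 3 develops the estimates of the Monte Carlo error that we need, for arbitrary data. Section 4 applies them at the MLE under model-correctness. The main results are in Section 5, and Section 6 concludes.

## 2 Particle Criteria for Nested HMMs

The hidden chain $\{x_t\}$ and the observations $\{y_t\}$ take values in Polish spaces $\mathsf X$ and $\mathsf Y$. The transition density $q_\theta(x'|x)$ is taken with respect to a probability measure $\mu$, and the emission density $g_\theta(y|x)$ with respect to a $\sigma$-finite measure $\nu$. We write $\ell_\theta(y_{0:n-1})$ for the log-likelihood, computed with a fixed initial law $\eta$.

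The models $\mathcal M_1\subset\dots\subset\mathcal M_p$ have compact parameter sets $\Theta_1\subset\dots\subset\Theta_p=\Theta$, of dimensions $d_1<\dots<d_p$. Each is obtained from the next by fixing some coordinates. The MLE in $\mathcal M_k$ is $\hat\theta^k_n$.

**Assumption 1.** The density $g_\theta$ is positive, and there is $\kappa>1$ such that, for all arguments,
$$\kappa^{-1}\le q_\theta(x'|x)\le\kappa,\qquad g_\theta(y|x)\le\kappa\, g_\theta(y|x').$$
The functions $\log q_\theta(x'|x)$ and $\log\{g_\theta(y|x)/g_\theta(y|x')\}$ are $\kappa$-Lipschitz in $\theta$.

These are the usual strong mixing conditions of particle filter theory. They allow, for example, a compact state space with Student-$t$ observation noise whose location and scale depend on the state.

We use the bootstrap filter with multinomial resampling. Set $\alpha_0=\eta$. At time $t$, draw $\xi_t=(\xi_t^1,\dots,\xi_t^N)$ independently from $\alpha_t$, let $\alpha^N_t$ be their empirical measure, and set
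$$\alpha_{t+1}(dx)=\frac{\sum_i g_\theta(y_t|\xi_t^i)\,q_\theta(x|\xi_t^i)}{\sum_i g_\theta(y_t|\xi_t^i)}\,\mu(dx).$$
The particle log-likelihood is $\ell^N_\theta(y_{0:n-1})=\sum_{t<n}\log\alpha_t^N\big(g_\theta(y_t|\cdot)\big)$.

Model $\mathcal M_k$ receives $N_k\ge1$ particles, a deterministic number that may depend on $n$. The selected index $\hat k_n$ minimises
$$\mathrm{IC}_n(k)=-\ell^{N_k}_{\hat\theta_n^k}(y_{0:n-1})+pen_n(k),\tag{1}$$
where $pen_n(k)=o(n)$ is deterministic. AIC corresponds to $pen_n(k)=d_k$, and BIC to $pen_n(k)=\frac12d_k\log n$.

Given the data, the filters for different models are independent. Their dependence across values of $n$ is arbitrary unless stated otherwise.

## 3 Monte Carlo Error for Arbitrary Data

In this section $\theta$ and $y_{0:n-1}$ are fixed. The symbols $\mathsf P$, $\mathsf E$ and the $L_m$-norm $\|\cdot\|_m$ refer to the particles only, and $\mathcal F_t=\sigma(\xi_0,\dots,\xi_t)$. Constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on $\kappa$, on the diameter of $\Theta$, and on any subscript shown. We put $L=1+\log N$ and $\operatorname{osc}f=\sup f-\inf f$.

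Fix $x_\circ\in\mathsf X$ and define
$$G_t(x)=\frac{g_\theta(y_t|x)}{g_\theta(y_t|x_\circ)},\qquad K_tf(x)=G_t(x)\int q_\theta(x'|x)f(x')\mu(dx'),\qquad K_{s,t}=K_s\cdots K_{t-1}.$$
The exact filter acts by $\Phi_{s,t}(\alpha)(f)=\alpha(K_{s,t}f)/\alpha(K_{s,t}1)$. Let $\eta_t=\Phi_{0,t}(\eta)$ and $h_t=K_{t,n}1$. We first collect known stability properties.

**Lemma 1.** Under Assumption 1, the following hold for $s\le t$.

(i) We have $\sup K_{s,t}1\le\kappa^3\inf K_{s,t}1$. If $e,f$ are bounded and $\inf f>0$, then
$$\operatorname{osc}\{K_{s,t}(fe)/K_{s,t}f\}\le\rho^{t-s}\operatorname{osc}e,\qquad\rho=1-\kappa^{-2}.$$

(ii) If the particle filter starts at time $s$ from a law $\alpha$, then $\|\alpha_t(f)-\Phi_{s,t}(\alpha)(f)\|_m\le C_mN^{-1/2}\sup|f|$.

(iii) For bounded $F$ on $\mathsf X^N$, $\operatorname{osc}\mathsf E[F(\xi_t)\mid\xi_s=\cdot\,]\le Ce^{-c(t-s)/L}\operatorname{osc}F$.

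*Proof.* The first claim in (i) is immediate. The map $e\mapsto K_u(fe)/K_uf$ is a Markov kernel that dominates $\kappa^{-2}f\mu/\mu(f)$, and iterating gives the second claim.

Del Moral (2004, Theorem 7.4.4) proves (ii) with $\alpha_t^N$ in place of $\alpha_t$. Our version follows by conditioning on $\mathcal F_{t-1}$.

For $N\ge2$, part (iii) is Theorem 3.1 of Karjalainen et al. (2023). For $N=1$ it follows from $q_\theta\ge\kappa^{-1}$. ∎

Next consider a single sampling step. Let $\alpha^N$ be the empirical measure of $N$ independent draws from $\alpha$, and let $h$ take values in $[1,\kappa^3]$. Put $\bar h=h/\alpha(h)-1$ and
$$r(\alpha,h)=\mathsf E\log\frac{\alpha^N(h)}{\alpha(h)},\qquad\phi(\alpha,h)=\alpha(\bar h^2),\qquad\chi(\alpha,h)=\tfrac13\alpha(\bar h^3)-\tfrac34\phi(\alpha,h)^2 .$$
These quantities are unchanged when $h$ is multiplied by a positive constant. By Lemma 1(i) we may therefore take $h=h_t$, rescaled when convenient.

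**Lemma 2.** (i) We have $-C/N\le r\le0$ and $r=-\phi/(2N)+\chi/N^2+O(N^{-5/2})$. The variable $\zeta=\log\{\alpha^N(h)/\alpha(h)\}-r$ satisfies
$$|\zeta|\le C,\qquad\|\zeta\|_m\le C_mN^{-1/2},\qquad\mathsf E\zeta^2=\phi/N+O(N^{-3/2}).$$

(ii) We have $|r(\alpha,h)-r(\alpha',h')|\le CN^{-1}\{\|\alpha-\alpha'\|_{TV}+\operatorname{osc}\log(h/h')\}$.

*Proof.* (i) The variable $U=\alpha^N(\bar h)$ is an average of bounded, centred, independent terms, and $1+U\ge\kappa^{-3}$. Its moments satisfy
$$\mathsf EU^2=\frac{\phi}{N},\quad\mathsf EU^3=\frac{\alpha(\bar h^3)}{N^2},\quad\mathsf EU^4=\frac{3\phi^2}{N^2}+O(N^{-3}),\quad\|U\|_m\le C_mN^{-1/2}.$$
Jensen's inequality and Taylor's formula for $\log(1+U)$ give the claims.

(ii) Write $r=\mathsf E\,\omega(U)$, where $\omega(u)=\log(1+u)-u$ and $|\omega'(u)|\le C|u|$ on the relevant range. Replacing $h$ by $h'$ changes $U$ by an average of centred independent terms, each bounded by $C\operatorname{osc}\log(h/h')$. Cauchy–Schwarz gives the bound in $h$.

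For the bound in $\alpha$, the case $N=1$ is clear. For $N\ge2$ put $\bar\alpha=(1-u)\alpha+u\alpha'$, and let $S$ be the sum of $h$ over $N-1$ independent draws from $\bar\alpha$. Then
$$\frac{d}{du}r(\bar\alpha,h)=\int\Big\{N\,\mathsf E\log\Big(1+\frac{h(x)}S\Big)-\frac{h(x)}{\bar\alpha(h)}\Big\}(\alpha'-\alpha)(dx).$$
Since $N\,\mathsf E[1/S]=1/\bar\alpha(h)+O(1/N)$, the integrand is $O(1/N)$. ∎

We have $\alpha^N_t(h_t)=\alpha_t^N(G_t)\,\alpha_{t+1}(h_{t+1})$ and $h_n=1$. The Monte Carlo error therefore has the standard telescoping form
$$D:=\ell^N_\theta(y_{0:n-1})-\ell_\theta(y_{0:n-1})=\sum_{t<n}\log\frac{\alpha_t^N(h_t)}{\alpha_t(h_t)}=\sum_{t<n}(\zeta_t+r_t).\tag{2}$$
Here $r_t=r(\alpha_t,h_t)$, and the $\zeta_t$ are martingale differences. Equation (2) also shows that $\mathsf Ee^D=1$. Define
$$B_n^N(\theta)=-\mathsf ED\in[0,Cn/N],\qquad\phi_t=\phi(\alpha_t,h_t),\qquad v_n(\theta)=\sum_{t<n}\phi(\eta_t,h_t).$$

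**Proposition 1.** Under Assumption 1, the bias $B=B^N_n(\theta)$ has the following properties.

(i) $B=v_n/(2N)+w_n/N^2+O(nN^{-5/2})$, where $v_n$ and $w_n$ are $O(n)$ and do not depend on $N$.

(ii) $|B_n^N(\theta)-B_n^N(\theta')|\le CnL^2N^{-1}|\theta-\theta'|$.

(iii) Changing $\eta$ changes $B$ by at most $CL/N$. As a function of the data,
$$|B(y_{0:n-1})-B(y_{0:j-1})-B(y_{j:n-1})|\le CL/N.$$

*Proof.* (i) Both $\phi(\alpha,h_t)$ and $\chi(\alpha,h_t)$ are Lipschitz functions of $\alpha(h_t^j)$, $j\le3$. By Lemma 1(ii), $\mathsf E\chi(\alpha_t,h_t)=\chi(\eta_t,h_t)+O(N^{-1/2})$. In view of Lemma 2(i), it remains to show that
$$\mathsf E\phi_t=\phi(\eta_t,h_t)+b_t/N+O(N^{-3/2}),\tag{3}$$
with $b_t$ bounded and independent of $N$.

Let $\psi_s(\alpha)=\phi(\Phi_{s,t}(\alpha),h_t)$, so that
$$\phi_t-\phi(\eta_t,h_t)=\sum_{s<t}\{\psi_s(\alpha_s^N)-\psi_s(\alpha_s)\}.$$
Let $f_0$ be $K_{s,t}1$ rescaled to take values in $[1,\kappa^3]$. By Lemma 1(i), for $j=1,2$ we can write $K_{s,t}(h_t^j)/K_{s,t}1=c_j+\rho^{t-s}e_j$, with bounded constants $c_j$ and bounded functions $e_j$. Thus $\psi_s(\alpha)=F(\alpha(f))$, where $f=(f_0,f_0e_1,f_0e_2)$ and
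$$F(z_0,z_1,z_2)=\frac{c_2+\rho^{t-s}z_2/z_0}{(c_1+\rho^{t-s}z_1/z_0)^2}-1 .$$

On the convex set of possible values of $\alpha(f)$, both $z_0$ and the denominator are at least 1. The first three derivatives of $F$ are therefore $O(\rho^{t-s})$. Taylor's formula gives
$$\mathsf E[\psi_s(\alpha_s^N)-\psi_s(\alpha_s)\mid\mathcal F_{s-1}]=\frac{\operatorname{tr}\{\nabla^2F(\alpha_s(f))\operatorname{Cov}_{\alpha_s}(f)\}}{2N}+O(\rho^{t-s}N^{-3/2}).$$
By Lemma 1(ii), replacing $\alpha_s$ by $\eta_s$ changes the expectation of the right side by $O(\rho^{t-s}N^{-3/2})$. Summing over $s$ proves (3).

(ii) Let $\delta=|\theta-\theta'|$, and let primes refer to $\theta'$. Interpolate between $h_t'$ and $h_t$ through the functions $K_{t,u}K'_{u,n}1$, $t\le u\le n$. Successive ratios have the form $K_{t,u}(fe)/K_{t,u}f$ with $|\log e|\le2\kappa\delta$. Lemma 1(i) then gives $\operatorname{osc}\log(h_t/h_t')\le C\delta$.

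The laws $\alpha_s,\alpha_s'$ computed from the same configuration $\xi_{s-1}$ have densities $a,a'$ with $|\log(a/a')|\le C\delta$. By Lemma 2(ii), $r_t$ and $r_t'$ differ by at most $C\delta/N$ as functions of $\xi_{t-1}$.

It remains to compare the expectations of $\sum_tr_t'$ under the two dynamics. Changing the dynamics one step at a time expresses their difference as
$$\sum_{s\ge1}\mathsf E\big[\alpha_s^{\otimes N}(F_s)-(\alpha_s')^{\otimes N}(F_s)\big],\qquad F_s(\xi)=\sum_{t>s}\mathsf E'[r_t'\mid\xi_s=\xi].$$
Let $\bar\alpha=(1-u)\alpha_s+u\alpha_s'$, with density $\bar a$. The derivative of $\bar\alpha^{\otimes N}(F_s)$ in $u$ is the covariance of $F_s$ with $\sum_i\{(a'-a)/\bar a\}(\xi^i)$. Its modulus is at most $C\delta\sqrt N$ times the standard deviation of $F_s$ under $\bar\alpha^{\otimes N}$.

We bound the standard deviation of the $t$-th term of $F_s$ in two ways. First, it is at most that of $r'_t$ in a filter started from $\bar\alpha$ at time $s$. This is $O(N^{-3/2})$, by Lemmas 1(ii) and 2(i). Second, it is at most $CN^{-1}e^{-c(t-s)/L}$, by Lemma 1(iii).

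Use the first bound for $t-s\le L^2/c$ and the second otherwise. The standard deviation of $F_s$ is then $O(L^2N^{-3/2})$, so each $s$ contributes $O(\delta L^2/N)$.

(iii) The first claim follows from $|r_t|\le C/N$ and Lemma 1(iii). It also shows that the terms $t\ge j$ of $-\sum_t\mathsf Er_t$ add up to $B(y_{j:n-1})+O(L/N)$.

For $t<j$, truncating the data at $j$ leaves $\alpha_t$ unchanged and replaces $h_t=K_{t,j}h_j$ by $K_{t,j}1$. By Lemmas 1(i) and 2(ii), this changes $r_t$ by $O(\rho^{j-t}/N)$. ∎

**Proposition 2.** Under Assumption 1, the following hold for all $n,N\ge1$.

(i) For $|\lambda|\le S$,
$$\Big|\log\mathsf Ee^{\lambda(D+B)}-\frac{\lambda^2v_n}{2N}\Big|\le C_S\,\lambda^2\,nLN^{-3/2}.$$
In particular, $\log\mathsf Ee^{\lambda(D+B)}\le C_S\lambda^2n/N$.

(ii) For any $\tau>0$, one can couple $D$ with a standard Gaussian variable $U$ so that, for every $m$,
$$\|D+B-\tau U\|_m^2\le C_m\big\{|v_n/N-\tau^2|+\sqrt n/N+nLN^{-3/2}\big\}.$$

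*Proof.* (i) Constants here may depend on $S$. Put $A=\sum_t\{\lambda r_t+\lambda^2\phi_t/(2N)\}$. Its $t$-th term is a function of $\xi_{t-1}$ bounded by $C|\lambda|/N$. By Lemma 1(iii), the increments $e_t=\mathsf E[A|\mathcal F_t]-\mathsf E[A|\mathcal F_{t-1}]$ are bounded by $C|\lambda|L/N$. From (2),
$$\lambda D-\mathsf EA=\sum_{t<n}\{\lambda\zeta_t+e_t-\lambda^2\phi_t/(2N)\}.$$

Given $\mathcal F_{t-1}$, the variable $\lambda\zeta_t+e_t$ is bounded and centred. By Lemma 2(i), its variance is $\lambda^2\phi_t/N+O(\lambda^2LN^{-3/2})$ and its third absolute moment is $O(\lambda^2N^{-3/2})$. Hence
$$\mathsf E\big[e^{\lambda\zeta_t+e_t-\lambda^2\phi_t/(2N)}\mid\mathcal F_{t-1}\big]=\exp\{O(\lambda^2LN^{-3/2})\},$$
with a deterministic bound on the error. Iterate over $t$, and use $\mathsf EA=-\lambda B+\lambda^2\{v_n+O(n/N)\}/(2N)$, which follows from (3).

(ii) Apply the same argument with $A=\sum_tr_t$. It writes $D+B$ as a sum of martingale differences $\Delta_t=\zeta_t+e_t$. Using Lemma 1(ii), these satisfy
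$$\|\Delta_t\|_m\le C_mN^{-1/2},\qquad\big\|\mathsf E[\Delta_t^2|\mathcal F_{t-1}]-\phi(\eta_t,h_t)/N\big\|_m\le C_mLN^{-3/2}.$$
By Jensen's inequality, the second bound persists if we condition only on $\Delta_0,\dots,\Delta_{t-1}$.

The Skorokhod embedding (Hall and Heyde, 1980, Theorem A.1) represents $D+B$ in law as $W(T)$, for a Brownian motion $W$ and a stopping time $T=\sum_tT_t$. The conditional mean of $T_t$ is the conditional variance of $\Delta_t$, and $\|T_t\|_m\le C_m\|\Delta_t\|_{2m}^2$. Burkholder's inequality gives
$$\|T-v_n/N\|_m\le C_m(\sqrt n/N+nLN^{-3/2}).$$
The Burkholder–Davis–Gundy inequality gives $\|W(T)-W(\tau^2)\|_{2m}^2\le C_m\|T-\tau^2\|_m$, which proves the bound. It then also holds for the quantile coupling, which minimises every $L_m$-distance and is measurable in the data and $\theta$. ∎

## 4 Monte Carlo Error under Model-Correctness

From now on, $\mathbb P$ and $\mathbb E$ include the randomness of the data, and constants may depend on the models. We fix $k^*<p$.

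**Assumption 2.** The data come from the stationary HMM with parameter $\theta_*\in\Theta_{k^*}$. The emission law $g_{\theta_*}(y|x)\nu(dy)$ is not $\mu$-a.e. constant in $x$.

**Proposition 3.** Under Assumptions 1–2, there are numbers $\beta(N)\in[0,C/N]$ and $\sigma^2>0$ with the following properties.

(i) For $u\ge1$, $\ \mathbb P\big[\,|B_n^N(\theta_*)-n\beta(N)|>Cu\sqrt n\,L/N\,\big]\le2e^{-u^2}$.

(ii) We have $\beta(N)=\sigma^2/(2N)+O(N^{-2})$. Uniformly in $N'>N$,
$$\beta(N)-\beta(N')=\Big\{\frac{\sigma^2}2+O(N^{-1/2})\Big\}\Big(\frac1N-\frac1{N'}\Big).\tag{4}$$

(iii) If $\theta_n\to\theta_*$ a.s., then $v_n(\theta_n)/n\to\sigma^2$ a.s.

*Proof.* (i) By stationarity and Proposition 1(iii), the sequence $\mathbb EB^N_n(\theta_*)$ is additive in $n$ up to $CL/N$. Fekete's lemma gives $\beta(N)$ with $|\mathbb EB_n^N(\theta_*)-n\beta(N)|\le CL/N$. This number does not depend on $\eta$.

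Since $q_{\theta_*}\ge\kappa^{-1}$, the HMM started from any state couples with the stationary HMM after a time $T$ of bounded mean. Two data sequences that agree after $T$ entries have biases within $C(T+L)/N$, again by Proposition 1(iii). Therefore
$$\mathbb E[B(y_{0:n-1})\mid x_{0:j},y_{0:j}]=B(y_{0:j})+(n-1-j)\beta(N)+O(L/N).$$
This martingale in $j$ has increments $O(L/N)$, and Azuma's inequality gives (i).

(ii) Take expectations in Proposition 1(i), along a subsequence on which $\mathbb Ev_n/n\to\sigma^2$ and $\mathbb Ew_n/n\to w$. This gives
$$\beta(N)=\sigma^2/(2N)+w/N^2+O(N^{-5/2}).$$
Equation (4) follows because $1/N-1/N'\ge1/(2N^2)$.

To show that $\sigma^2=\lim_N2N\beta(N)$ is positive, we may take $\eta$ to be the stationary law. Then $h_t/\eta_t(h_t)$ is the density, with respect to $\eta_t$, of $x_t$ given $y_{0:n-1}$. Its conditional mean given $y_{0:t}$ is $G_t/\eta_t(G_t)$. By Jensen's inequality and $\eta_t\ge\kappa^{-1}\mu$,
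$$\mathbb E\,\phi(\eta_t,h_t)\ge\mathbb E\,\phi(\eta_t,G_t)\ge\kappa^{-3}\,\mathbb E\operatorname{Var}_\mu(G_0).$$
The last quantity is positive by Assumption 2.

(iii) Fix $N$. Proposition 1(i) gives $|v_n-2NB_n^N|\le Cn/N$. Part (i) and Proposition 1(ii) give $B_n^N(\theta_n)/n\to\beta(N)$ a.s. Now let $N\to\infty$. ∎

The constant $\sigma^2$ is the one in Bérard et al. (2014). To prove inconsistency for every particle number, we must also show that the noise does not degenerate when $N$ is small.

**Proposition 4.** Under Assumptions 1–2, let $\theta_n$ be functions of the data with $\theta_n\to\theta_*$ a.s. There is $c>0$ such that, a.s. for all large $n$, the filter run at $\theta_n$ satisfies
$$\log\mathsf Ee^{\lambda(D+B)}\ge c\lambda^2n/N\qquad\text{for all }N\ge1,\ |\lambda|\le1.$$

*Proof.* Propositions 2(i) and 3(iii) cover all $N$ above some constant. We may therefore fix $N$ and let constants depend on it.

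*Step 1: reduction to a variance bound at $\theta_*$.* The martingale increments of $D+B$ are $H_t(\xi_t)-\alpha_t^{\otimes N}(H_t)$, where
$$H_t(\xi)=\sum_{u=t}^{n-1}\mathsf E[\log\alpha_u^N(G_u)\mid\xi_t=\xi].$$
They are bounded, by Lemma 1(iii). Let $V_t(\theta)$ be the variance of $H_t$ under $\mu^{\otimes N}$. Since $\alpha_t\ge\kappa^{-1}\mu$ for $t\ge1$, successive conditioning gives
$$\log\mathsf Ee^{\lambda(D+B)}\ge c\lambda^2\sum_{t=1}^{n-1}V_t(\theta).$$

The $u$-th term of $H_t$ has oscillation at most $Ce^{-c(u-t)}$, and it is $C(u-t+1)$-Lipschitz in $\theta$. So $V_t$ is continuous in $\theta$, uniformly in $t$, $n$ and the data. It suffices to prove that $\sum_tV_t(\theta_*)\ge cn$ eventually.

*Step 2: averaging over one observation.* Omit $\theta_*$ from the notation. Put $\gamma(dy)=g(y|x_\circ)\nu(dy)$ and $l_x(y)=\log\{g(y|x)/g(y|x_\circ)\}$. As a function of $y=y_t$,
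$$H_t(\xi;y)=\log\Big\{\frac1N\sum_ie^{l_{\xi^i}(y)}\Big\}+J\Big(\frac{\sum_ig(y|\xi^i)\,q(\cdot|\xi^i)}{\sum_ig(y|\xi^i)}\Big).$$
Here $J(a)=(a\mu)^{\otimes N}(H_{t+1})$, with $H_n=0$. The functional $J$ depends only on $y_{t+1:n-1}$, and it is $C$-Lipschitz on probability densities in $L_1(\mu)$.

The map $z(x)=(q(\cdot|x),l_x)$ takes values in the separable space $L_1(\mu)\times L_2(\gamma)$. By Assumption 2, there are states $x^{(1)},x^{(2)}$ with different emission laws whose images lie in the support of $\mu\circ z^{-1}$. Since $\gamma(e^{l_x})=1$ for every $x$, the difference $l_{x^{(1)}}-l_{x^{(2)}}$ is not $\gamma$-a.e. constant. Let $c_0>0$ be its standard deviation under $\gamma$.

The sets $A_j=\{x:\|z(x)-z(x^{(j)})\|<\varepsilon\}$ have positive $\mu$-measure. For $\xi\in A_j^N$,
$$\big\|H_t(\xi;\cdot)-l_{x^{(j)}}-J\big(q(\cdot|x^{(j)})\big)\big\|_{L_2(\gamma)}\le C\varepsilon .$$
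For small $\varepsilon$, it follows that $\|H_t(\xi;\cdot)-H_t(\xi';\cdot)\|_{L_2(\gamma)}\ge c_0/2$ on $A_1^N\times A_2^N$. Hence $\int V_t\,\gamma(dy_t)\ge c$, whatever the values of $y_{t+1:n-1}$.

*Step 3: summation.* The law of $y_t$ given $y_{t+1:n-1}$ is a mixture of emission laws, so it dominates $\kappa^{-1}\gamma$. Thus $V_t$ is a bounded function of $y_{t:n-1}$ with $\mathbb E[V_t\mid y_{t+1:n-1}]\ge c$. Azuma's inequality in reversed time and the Borel–Cantelli lemma complete the proof. ∎

We need the following facts about the exact likelihood.

**Assumption 3.** (i) Almost surely, $n^{-1}\ell_\theta(y_{0:n-1})$ converges uniformly on $\Theta$ to a continuous function $\ell(\theta)$. For $k<k^*$, $\max_{\Theta_k}\ell<\ell(\theta_*)$.

(ii) For $k\ge k^*$, both $n|\hat\theta_n^k-\theta_*|^2$ and $\ell_{\hat\theta_n^k}(y_{0:n-1})-\ell_{\theta_*}(y_{0:n-1})$ are $O_{\mathbb P}(1)$, and are $O(\log\log n)$ a.s. For $k>k^*$, the statistic
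$$\Lambda_n(k)=\ell_{\hat\theta^k_n}(y_{0:n-1})-\ell_{\hat\theta_n^{k^*}}(y_{0:n-1})\ge0$$
satisfies $2\Lambda_n(k)\Rightarrow\chi^2_{d_k-d_{k^*}}$.

These properties follow from the results of Yonekura et al. (2021, Sections 2, 3 and 5) for smooth, identifiable models with an interior true parameter and non-singular Fisher information.

**Theorem 1.** Under Assumptions 1–3, let $k\ge k^*$, and let $N\ge1$ depend on $n$ in any way. Then
$$\ell^N_{\hat\theta_n^k}(y_{0:n-1})=\ell_{\hat\theta^k_n}(y_{0:n-1})-n\beta(N)+\sigma\sqrt{n/N}\,(Z_n+\epsilon_n),\tag{5}$$
where the following hold.

(i) The term $\epsilon_n$ depends only on the data. It is $O_{\mathbb P}(L^2/\sqrt N)$, and it is $O(L^2\sqrt{\log n/N})$ a.s.

(ii) We have $\mathsf EZ_n=0$ and $\mathsf EZ_n^2\le C$.

(iii) If $N\to\infty$ and $N=O(n)$, then a.s. the law of $Z_n$ given the data converges to the standard Gaussian law.

(iv) If $N=o(n)$, then for each $z$ there is $c_z>0$ such that, a.s. for large $n$, both $\mathsf P[Z_n>z]$ and $\mathsf P[Z_n<-z]$ exceed $c_z$.

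*Proof.* Take $Z_n=(D+B)/(\sigma\sqrt{n/N})$ and $\epsilon_n=(n\beta(N)-B)/(\sigma\sqrt{n/N})$, both evaluated at $\hat\theta_n^k$.

Part (i) follows from Propositions 1(ii) and 3(i) and Assumption 3(ii). Part (ii) follows by letting $\lambda\to0$ in Proposition 2(i). In the setting of (iii), Propositions 2(i) and 3(iii) give $\log\mathsf Ee^{uZ_n}\to u^2/2$ for every real $u$.

For (iv), fix $u>0$. Propositions 2(i) and 4 give $\mathsf Ee^{\pm uZ_n}\ge e^{cu^2}$ and $\mathsf Ee^{\pm2uZ_n}\le e^{Cu^2}$ for large $n$. By the Paley–Zygmund inequality,
$$\mathsf P[\pm Z_n\ge cu-u^{-1}\log2]\ge\tfrac14e^{-Cu^2}.$$
Now take $u$ large. ∎

## 5 Consistency Properties of Particle BIC, AIC and Evidence

A criterion is *weakly consistent* if $\mathbb P[\hat k_n=k^*]\to1$, and *strongly consistent* if $\hat k_n\to k^*$ a.s.

### 5.1 A General Result

For $k>k^*$, define the effective penalty and the noise level by
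$$\Gamma_n(k)=pen_n(k)-pen_n(k^*)+n\{\beta(N_k)-\beta(N_{k^*})\},\qquad\tau_n(k)^2=\sigma^2n\Big(\frac1{N_k}+\frac1{N_{k^*}}\Big).$$
Choose a constant $N_0$ such that, for all $N\ge N_0$:

- the factor in braces in (4) lies in $[\sigma^2/4,\sigma^2]$;
- the bound $C/N$ on $B_n^N/n$ is less than $\frac12\{\ell(\theta_*)-\max_{\Theta_k}\ell\}$ for every $k<k^*$.

**Theorem 2.** Under Assumptions 1–3, the following hold for criterion (1).

(i) Let $k>k^*$, with arbitrary $N_k,N_{k^*}\ge1$. If
$$\frac{\Gamma_n(k)}{1+\tau_n(k)}\longrightarrow+\infty,\tag{6}$$
then $\mathbb P[\mathrm{IC}_n(k)>\mathrm{IC}_n(k^*)]\to1$. Otherwise $\limsup_n\mathbb P[\mathrm{IC}_n(k)<\mathrm{IC}_n(k^*)]>0$.

(ii) If $N_{k^*}\ge N_0$, then $\hat k_n\ge k^*$ eventually, a.s. In this case the criterion is weakly consistent if and only if (6) holds for every $k>k^*$.

(iii) Suppose that $N_k\to\infty$ and $N_k=o(n)$ for all $k\ge k^*$. Then the law of $\hat k_n$ differs by $o(1)$ from that of
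$$\operatorname*{arg\,min}_{k^*\le k\le p}\Big\{pen_n(k)+n\beta(N_k)-\sigma\sqrt{n/N_k}\,U_k\Big\},$$
where the $U_k$ are independent standard Gaussian variables.

*Proof.* (i) By (5),
$$\mathrm{IC}_n(k)-\mathrm{IC}_n(k^*)=\Gamma_n(k)-\Lambda_n(k)-\sigma\sqrt{\tfrac n{N_k}}\,(Z_n^k+\epsilon_n^k)+\sigma\sqrt{\tfrac n{N_{k^*}}}\,(Z_n^{k^*}+\epsilon_n^{k^*}).\tag{7}$$
This equals $\Gamma_n(k)+O_{\mathbb P}(1+\tau_n(k))$, so (6) is sufficient.

If (6) fails, take a subsequence on which $\Gamma_n(k)\le C(1+\tau_n(k))$, and on which $\tau_n(k)$ is either bounded or tends to infinity.

In the bounded case, both particle numbers diverge, so the terms $\epsilon_n$ vanish in probability. By Theorem 1(ii), both $|Z_n|$ are below a constant with conditional probability at least $1/2$. So (7) is negative with probability at least $\frac12\mathbb P[\Lambda_n(k)>C']-o(1)$, for some $C'$. This stays away from zero by the chi-squared limit.

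In the divergent case, suppose that $N_k\le N_{k^*}$ along a further subsequence. The other case is symmetric. Then $N_k=o(n)$ and $\sigma\sqrt{n/N_k}\ge\tau_n(k)/\sqrt2$.

Choose $C'$ so that both $|\epsilon_n|$ are at most $C'$ with probability at least $1/2$, and so that $\mathsf P[|Z_n^{k^*}|\le C']\ge1/2$. On these events, (7) is negative once $Z_n^k$ exceeds a suitable constant $z$, because $\Lambda_n(k)\ge0$. By conditional independence and Theorem 1(iv), all of this occurs with probability at least $c_z/4-o(1)$.

(ii) For any particle numbers and any data-dependent parameters, Proposition 2(i) gives $\mathsf P[|D+B|>\varepsilon n]\le2e^{-c\varepsilon^2n}$ for $0<\varepsilon\le1$. Hence
$$D=-B+o(n)\quad\text{a.s.}\tag{8}$$
For $k<k^*$ it follows that $\mathrm{IC}_n(k)/n\ge-\max_{\Theta_k}\ell-o(1)$, while $\mathrm{IC}_n(k^*)/n\le-\ell(\theta_*)+C/N_{k^*}+o(1)$. The choice of $N_0$ excludes underfitting. The equivalence then follows from (i).

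(iii) For $k\ge k^*$,
$$\mathrm{IC}_n(k)+\ell_{\theta_*}(y_{0:n-1})=pen_n(k)+n\beta(N_k)-\sigma\sqrt{n/N_k}\,\{Z_n^k+o_{\mathbb P}(1)\}.$$
The vector of terms in braces converges to a standard Gaussian vector. The event that a given index is a minimiser corresponds to a convex polyhedron, as does the event that it is the unique minimiser. Convergence to a non-degenerate Gaussian law is uniform over convex sets (Ranga Rao, 1962). Together with (ii), this proves the claim. ∎

### 5.2 Weak Consistency of BIC and AIC

Assumptions 1–3 are in force in the next three corollaries, and $N$ may depend on $n$.

**Corollary 1 (equal particle numbers).** Let $N_k=N$ for all $k$. Then AIC is never weakly consistent, and BIC is weakly consistent if and only if
$$N\log^2n/n\to\infty .$$
If $N\to\infty$ and $N=o(n/\log^2n)$, both criteria select each of $k^*,\dots,p$ with limiting probability $1/(p-k^*+1)$.

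*Proof.* The terms in $\beta$ cancel, and $\tau_n(k)^2=2\sigma^2n/N$. Apply Theorem 2. ∎

**Corollary 2 (one particle fewer for each larger model).** Let $N_k=N-k$, with $N\ge N_0+p$. Then AIC is weakly consistent if and only if $N=o(n^{1/3})$, and BIC is weakly consistent if and only if
$$\frac n{N^3}+\frac{N\log^2n}{n}\to\infty .$$
If $n^{1/3}\ll N\ll n/\log^2n$, both criteria are asymptotically uniform on $\{k^*,\dots,p\}$.

*Proof.* By (4), $n\{\beta(N_k)-\beta(N_{k^*})\}$ is positive and of exact order $n/N^2$ for $k>k^*$. Also, $\tau_n(k)$ is of exact order $\sqrt{n/N}$. Apply Theorem 2. ∎

Under this allocation, increasing the computational effort can turn a consistent criterion into an inconsistent one.

**Corollary 3 (proportional allocation).** Let $N_k=\lfloor N/c_k\rfloor$ for constants $c_k>0$, with $N$ above a sufficiently large constant.

(i) If $c_1<\dots<c_p$, then BIC is always weakly consistent, and AIC is weakly consistent if and only if $N=o(n)$.

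(ii) If $c_1>\dots>c_p$ and $N=o(n/\log n)$, then both criteria select $\mathcal M_p$ with probability tending to one.

*Proof.* By (4), the differences between the terms $n\beta(N_k)$ have exact order $n/N$. For (i), use (6), noting that $(\log n+u^2)/(1+u)\ge c\sqrt{\log n}$ for all $u\ge0$. For (ii), the order $n/N$ dominates both the penalty and the noise in (5). ∎

Case (i) arises when all models receive the same computing time and a particle costs more in a larger model. Case (ii) arises when larger models are given proportionally more particles.

### 5.3 Strong Consistency of BIC and AIC

Let $\Theta_*$ be the set of $\theta$ for which $(q_\theta,g_\theta)=(q_{\theta_*},g_{\theta_*})$.

**Theorem 3.** Under Assumptions 1–3, let $N_1>\dots>N_p\ge N_0$ be fixed. Then criterion (1) is strongly consistent for every penalty of order $o(n)$. This includes AIC, BIC and the zero penalty.

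Moreover, there is $\varepsilon>0$, depending on the $N_k$, with the following property. The conclusion persists, without Assumption 3(ii), if the MLEs are replaced by any estimators $\tilde\theta_n^k\in\Theta_k$ that are computed before the filters are run and satisfy
$$\limsup_n\operatorname{dist}(\tilde\theta_n^k,\Theta_*)\le\varepsilon\quad\text{a.s., for }k\ge k^*.$$

*Proof.* It suffices to prove the second statement. Equation (8) still holds, by conditioning on the estimators. Both $\ell$ and $B_n^N$ are constant on $\Theta_*$.

For $k\ge k^*$, Propositions 1(ii) and 3(i) and the continuity of $\ell$ show that, a.s., every limit point of $\mathrm{IC}_n(k)/n$ is within $\delta(\varepsilon)$ of $-\ell(\theta_*)+\beta(N_k)$. Here $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. By (4), these values are strictly increasing in $k$. For small $\varepsilon$, indices $k<k^*$ are excluded as in Theorem 2(ii). ∎

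The second statement allows estimators with a small persistent bias, as well as larger models with redundant parameters.

**Remark 1.** The threshold $N_0$ must depend on the models. Let the $x_t$ be independent and uniform on $\{\pm1\}$, and let $g_\theta(y|x)=\{1+\theta y(x+\delta)\}/2$ for $y=\pm1$. Take $\Theta_1=\{0\}$, $\Theta_2=[-\frac13,\frac13]$ and $\theta_*=\frac14$.

The filter for $\mathcal M_1$ is exact. As $\delta\to0$, the gap $\ell(\theta_*)-\ell(0)$ vanishes, while $\beta(N_2)$ has a positive limit. So, for any fixed $N_2$, the criterion eventually underfits when $\delta$ is small.

We now let the particle numbers grow.

**Theorem 4.** Under Assumptions 1–3, consider BIC with $N_k\to\infty$ for all $k\ge k^*$. Put
$$T_n(k)=\frac{\Gamma_n(k)}{\tau_n(k)\sqrt{2\log n}} .$$

(i) If $\liminf_nT_n(k)>1$ for every $k>k^*$, then BIC is strongly consistent.

(ii) Suppose that the filters are rerun independently for each $n$. If $\limsup_nT_n(k)<1$ for some $k>k^*$, then BIC overfits infinitely often, a.s.

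*Proof.* Underfitting is excluded by Theorem 2(ii). Fix $k>k^*$, omit it from the notation, and condition on the data. By (7) and Theorem 1(i), a.s.,
$$\mathrm{IC}_n(k)-\mathrm{IC}_n(k^*)=\Gamma_n-\Lambda_n-W_n+o(\tau_n\sqrt{\log n}),$$
where $W_n$ is the difference of the two centred errors $D+B$. Propositions 2(i) and 3(iii) give, for every $S$,
$$\log\mathsf Ee^{\lambda W_n}=\tfrac12\lambda^2\tau_n^2(1+o(1))\qquad\text{uniformly in }|\lambda|\le S.\tag{9}$$
Since $0\le\beta(N)\le C/N$, we also have
$$\big|\Gamma_n-\tfrac12(d_k-d_{k^*})\log n\big|\le C\tau_n^2.\tag{10}$$

(i) We claim that $\Gamma_n\ge c\log n$ for large $n$. This follows from (10) when $\tau_n^2/\log n$ is below a small constant, and from $T_n>1$ otherwise. Since $\Lambda_n=O(\log\log n)$, an error requires $W_n\ge(1-o(1))\Gamma_n$.

Apply Chernoff's bound with $\lambda=\min(S,\Gamma_n/\tau_n^2)$. By (9), the conditional probability of an error is at most
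$$n^{-(1-o(1))T_n^2}+e^{-S\Gamma_n/3}.$$
For large $S$ this is summable, and the Borel–Cantelli lemma applies.

(ii) Choose $b\in(0,1)$ above $\limsup_n T_n$. By (10), $\tau_n^2\ge c\log n$ for large $n$. Thus (9) applies with $\lambda=u\sqrt{\log n}/\tau_n$ for each real $u$, and gives
$$\frac1{\log n}\log\mathsf E\exp\big\{u\sqrt{\log n}\,W_n/\tau_n\big\}\to\frac{u^2}2.$$
The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Section 2.3) yields
$$\mathsf P\big[W_n>b\,\tau_n\sqrt{2\log n}\,\big]=n^{-b^2+o(1)}.$$
These events are conditionally independent and their probabilities are not summable, so infinitely many of them occur. For large $n$, each one forces $\mathrm{IC}_n(k)<\mathrm{IC}_n(k^*)$. ∎

**Corollary 4.** Under Assumptions 1–3, suppose that the filters are rerun independently for each $n$, and let $0<a<\infty$.

(i) If $N_k=N\sim a\,n/\log n$, then BIC is strongly consistent for $a>16\sigma^2/(d_{k^*+1}-d_{k^*})^2$, and not for $a$ below this value.

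(ii) If $N_k=N-k$ and $N^3\sim a\,n/\log n$, then BIC is strongly consistent for $a<\sigma^2/16$, and not for $a$ above this value.

*Proof.* In (i), $T_n(k)\to(d_k-d_{k^*})\sqrt a/(4\sigma)$. In (ii), equation (4) gives $T_n(k)\to(k-k^*)\sigma/(4\sqrt a)$. ∎

### 5.4 Consistency of the Evidence

Let $\pi_k$ be a prior density on $\Theta_k$, and let $p_k(y_{0:n-1})$ be the corresponding evidence. We estimate it by the importance sampling squared method of Tran et al. (2013).

Draw $\theta_{k,1},\dots,\theta_{k,M_k}$ independently from a positive, data-dependent density $f_k$ on $\Theta_k$. Run an independent filter with $N$ particles at each draw, and set
$$\hat p_k=\frac1{M_k}\sum_j\frac{\pi_k(\theta_{k,j})}{f_k(\theta_{k,j})}\exp\{\ell^N_{\theta_{k,j}}(y_{0:n-1})\}=p_k(y_{0:n-1})\,\frac1{M_k}\sum_jw_{k,j}\,e^{D_{k,j}}.$$
Here $w_{k,j}$ is the ratio of the posterior density to $f_k$ at $\theta_{k,j}$. The estimator $\hat p_k$ is unbiased, and we select the index that maximises it.

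**Assumption 4.** For $k\ge k^*$,
$$\log p_k(y_{0:n-1})=\ell_{\theta_*}(y_{0:n-1})-\tfrac12d_k\log n+O_{\mathbb P}(1).$$
Also, $\log w_{k,1}=O_{\mathbb P}(1)$, and $\max_j|\theta_{k,j}-\theta_*|\le n^{-1/2}\log n$ with probability tending to one.

The expansion follows from the Laplace approximation of Yonekura et al. (2021, Section 4.1), for priors that are positive at $\theta_*$. In their setting, the other two conditions hold when $M_k$ grows at most polynomially and $f_k$ is a Gaussian density restricted to $\Theta_k$, centred at the MLE, with covariance proportional to $1/n$.

**Theorem 5.** Under Assumptions 1–4, suppose that $n^a\le N\le n^A$ and $M_k\le n^A$, for constants $a,A>0$.

(i) If $M_k=M$ for all $k$, the estimated evidence is weakly consistent if and only if
$$N(1+\log M)\log^2n/n\to\infty.$$
If this quantity tends to zero, the selected index is asymptotically uniform on $\{k^*,\dots,p\}$.

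(ii) If $M_k=\lceil n^{a_k}\rceil$ with $0<a_1<\dots<a_p$, and $N=o(n/\log n)$, then $\mathcal M_p$ is selected with probability tending to one.

*Proof.* Put $\tau^2=\sigma^2n/N$.

*Step 1: reduction to Gaussian variables.* Let $k\ge k^*$. By Propositions 1 and 3, with probability tending to one, every draw $\theta=\theta_{k,j}$ satisfies
$$|B_n^N(\theta)-n\beta(N)|\le e_n,\qquad|v_n(\theta)/N-\tau^2|\le2e_n+Cn/N^2,$$
where $e_n=C\sqrt n\,L^2\log n/N$. The bounds on $N$ give $e_n\le n^{-c}\min(\tau,\tau^2)$ for large $n$.

Apply Proposition 2(ii) to each filter, conditionally on the data and the draws. Markov's inequality with a high moment and a union bound give, after decreasing $c$,
$$\max_{k\ge k^*,\,j}|D_{k,j}+n\beta(N)-\tau U_{k,j}|=O_{\mathbb P}(\tau n^{-c}).$$
The $U_{k,j}$ are independent standard Gaussian variables, independent of the data and the draws.

The ratio $\sum_jw_{k,j}e^{\tau U_{k,j}}/\sum_je^{\tau U_{k,j}}$ is a convex combination of the $w_{k,j}$, with coefficients independent of them. It has mean one. It falls below $\varepsilon/2$ only if the indices with $w_{k,j}<\varepsilon$ carry more than half of the coefficients' mass, which has probability at most $2\mathbb P[w_{k,1}<\varepsilon]$. Its logarithm is therefore $O_{\mathbb P}(1)$. Hence
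$$\log\hat p_k=\ell_{\theta_*}(y_{0:n-1})-n\beta(N)-\tfrac12d_k\log n+X_k+O_{\mathbb P}(1+\tau n^{-c}),\tag{11}$$
where $X_k=\log\big(M_k^{-1}\sum_je^{\tau U_{k,j}}\big)$. Up to normalisation, $X_k$ is the free energy of the random energy model of Derrida (1981).

By Jensen's inequality, $X_k\ge-O_{\mathbb P}(\tau)$, so $\log\hat p_{k^*}\ge n\ell(\theta_*)-o_{\mathbb P}(n)$. For $k<k^*$, unbiasedness and Markov's inequality give $\log\hat p_k\le n\max_{\Theta_k}\ell+o_{\mathbb P}(n)$. The probability of underfitting therefore vanishes.

*Step 2: proof of (i).* The $X_k$ are now independent and identically distributed. Put $\omega_n=\tau/\sqrt{1+\log M}$, so that the stated condition reads $\omega_n=o(\log n)$. By passing to subsequences, it suffices to consider two cases.

Suppose first that $\tau\le(\log n)^{3/4}$, in which case the condition holds. The variable $X_k$ is a $\tau$-Lipschitz function of a standard Gaussian vector, so its variance is at most $\tau^2$. Hence $X_k-X_{k^*}=o_{\mathbb P}(\log n)$, and (11) gives consistency.

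Suppose next that $\tau>(\log n)^{3/4}$, so that $\omega_n\to\infty$. We may assume that $M$ is constant or tends to infinity. Let $U_k^*=\max_jU_{k,j}$. We claim that
$$X_k=\tau U_k^*-\log M+O_{\mathbb P}(1).\tag{12}$$

This is clear for constant $M$. For $M\to\infty$, let $u_M\sim\sqrt{2\log M}$ be the upper $1/M$ quantile of the Gaussian law, and let $\varphi$ be the Gaussian density. Then $u_M(U_k^*-u_M)$ converges to the Gumbel law (Leadbetter et al., 1983, Section 1.5). In particular, $U_k^*/u_M\to1$ in probability and $M\varphi(U_k^*)=O_{\mathbb P}(u_M)$.

Given $U_k^*=u\in(0,\tau)$, the other variables are Gaussians conditioned to lie below $u$. Since $\varphi(x)\le\varphi(u)e^{u(u-x)}$,
$$\mathbb E\Big[\sum_je^{\tau(U_{k,j}-u)}\,\Big|\,U_k^*=u\Big]\le1+\frac{2M\varphi(u)}{\tau-u}.$$
The sum is at least one and $u_M=o(\tau)$, so (12) follows.

By (11) and (12), up to a term common to all $k\ge k^*$,
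$$\log\hat p_k=-\tfrac12d_k\log n+\omega_n\{Y_{k,n}+o_{\mathbb P}(1)\}.$$
The $Y_{k,n}$ are independent over $k$ and converge to a common continuous law with support $\mathbb R$. This law is a rescaled Gumbel law, or that of a rescaled maximum of $M$ Gaussians.

Consistency therefore holds if $\omega_n=o(\log n)$, and fails along any subsequence with $\omega_n\ge c\log n$. The choice is asymptotically uniform if $\omega_n/\log n\to\infty$.

*Step 3: proof of (ii).* We always have $0\le\tau U_k^*-X_k\le\log M_k$. Thus
$$X_k=\tau\sqrt{2a_k\log n}\,(1+o_{\mathbb P}(1))+O(\log n).$$
Since $\tau^2/\log n\to\infty$, the first term dominates every other $k$-dependent term in (11). It is largest at $k=p$. ∎

## 6 Conclusions and Remarks

The consistency properties of the exact criteria do not carry over to their particle approximations. With equal particle numbers the biases cancel, and BIC must overcome noise of order $\sqrt{n/N}$. This takes almost $n^2$ particle propagations. With strictly decreasing particle numbers the biases act as a penalty, and a number of propagations linear in $n$ gives strong consistency, even for AIC.

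That saving has a statistical price. For fixed $N$ the effective penalty is linear in $n$, so small true effects can be missed, as in Remark 1. For a common $N\ge N_0$, Theorem 2 identifies the least severe remedy: a penalty of order $o(n)$ is weakly consistent exactly when its increments beyond $k^*$ dominate $1+\sqrt{n/N}$.

In the experiment of Yonekura et al. (2021), $N=200$, and $n/\log^2n\approx118$ at $n=10^4$. Their models fall outside Assumptions 1 and 3, and they use an online proxy for the MLE. Our theorems therefore do not cover that experiment, although the disagreement between its reruns is the behaviour that Corollary 1 suggests.

Our analysis is limited to bounded weights and independent bootstrap filters. For criterion (1), only Theorem 3 allows approximate maximisation, and the critical values in Corollary 4 are left open. The lower bounds on $N$ do not apply to methods that estimate a likelihood ratio from shared randomness, such as those of Deligiannidis et al. (2018) and Yıldırım et al. (2018).
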